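\documentclass{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,algorithm}

\newcommand\cH{\mathcal{H}}
\newcommand\cX{\mathcal{X}}
\newcommand\cA{\mathcal{A}}
\newcommand\E{\mathbb{E}}
\newcommand\tO{\tilde{O}}
\newcommand\Err{\mathrm{Error}}
\newcommand\Reg{\mathrm{Regret}}
\newcommand\Viol{\mathrm{Violations}}
\newcommand\sfat{\mathrm{sfat}}
\newcommand\Var{\mathrm{Var}}
\newcommand\Ent{\mathrm{Ent}}
\newcommand\KL{\mathrm{KL}}
\newcommand\close{\mathrm{close}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Price of Exact Individual Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning with individual fairness, in which the similarity metric is unknown and auditors report pairs of individuals who were treated too differently. Guarantees for general hypothesis classes have relied on a slack: auditors overlook violations smaller than some $\alpha>0$, while the benchmark must pass a stricter test. Bechavod (2024) asked whether this slack can be removed, and how many violations are unavoidable at a given regret. We answer both questions. For online learnable classes of VC dimension $v$, and at least three individuals per round, the minimax number of violations at regret $R\ge\sqrt T$ is
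\[
\tilde\Theta\Big((\alpha+R/T)^{-\frac{2v}{v+1}}\Big)\qquad\text{for every }\alpha\in[0,1].
\]
In particular, \emph{exact} fairness ($\alpha=0$) allows $\tO(\sqrt T)$ regret with $\tO(T^{v/(v+1)})$ violations, and this exponent is optimal. The frontier is attained even when labels are seen only for accepted individuals, in polynomial time for each fixed class given an optimization oracle. We also determine the trade-off class by class: it is governed by the sequential fat-shattering dimension of the randomized policies at scale $\alpha+R/T$. Our learners see the individuals of a round before assigning probabilities. We show that without this ability exact fairness can be impossible.
\end{abstract}

\section{Introduction}

Individual fairness (Dwork et al., 2012) requires that the probabilities assigned to two people differ by no more than their distance in a task-specific metric. The metric is rarely available. Gillen et al.\ (2018) therefore proposed to replace it by an auditor, who watches an online learner and points out unfairly treated pairs. They assumed linear payoffs and a Mahalanobis metric. Bechavod et al.\ (2020) removed both assumptions, and Bechavod and Roth (2023) added panels of auditors and one-sided label feedback.

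Bechavod (2024) extended the model to monotone auditing schemes and improved its rates. For classes with a small separating set, he obtained regret $O(\sqrt T)$ with $O(\alpha^{-1}T^{3/4})$ violations. Under one-sided feedback he obtained regret $O(T^{2/3})$ with $O(\alpha^{-1}T^{5/6})$ violations. Here $\alpha$ is the amount by which the learner may break a constraint unnoticed, an allowance that the benchmark does not receive. These bounds say nothing about the definition of Dwork et al.\ itself, which is the case $\alpha=0$. His paper closes by asking for guarantees without this relaxation, and for lower bounds on the violations that accompany regret $O(T^a)$.

The difficulty at $\alpha=0$ is that an arbitrarily small violation counts in full, while teaching the learner almost nothing. She can protect herself by staying a distance $\kappa$ inside the constraints, at a cost of order $\kappa T$ in accuracy. She must then locate the best fair policy to precision $\kappa$, using reports of unknown magnitude, while the labels keep changing which policy is best. We determine how many reports this takes.

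\subsection{Overview of Results}

We first set up the protocol. We show that at $\alpha=0$ a learner who must reveal her policy before the individuals arrive can fail completely, so we let her see them first, as in Gillen et al.\ (2018) (Section~\ref{sec:model}).

We then consider any class of randomized policies whose sequential fat-shattering dimension at scale $\beta$ is $O(\beta^{-p})$, with $p\ge1$. We obtain regret $\tO(R)$ with $\tO((\alpha+R/T)^{-p})$ violations, for all $R\ge T^{1-1/\max\{2,p\}}$ (Theorem~\ref{thm:upper}). We prove a lower bound in terms of the same dimension. It holds against an oblivious adversary and one auditor with a fixed pseudometric (Theorem~\ref{thm:lower}).

For mixtures of binary hypotheses, the benchmark used in this literature, these bounds have two consequences. First, every infinite online learnable class has an exponent $p\in[1,2)$ such that, at $\alpha=0$, regret $T^a$ costs $T^{p(1-a)}$ violations for all $a\ge p/(p+1)$ (Theorem~\ref{thm:class}). Second, the largest exponent at VC dimension $v$ is $2v/(v+1)$, and the resulting frontier is tight all the way down to regret $\sqrt T$ (Theorem~\ref{thm:vc}). For example, the rates $(\sqrt T,T^{3/4})$ survive the removal of the slack for all such classes exactly when $v\le3$, up to logarithms. If instead we allow factors polynomial in the size of a separating set, the exponent is $2$, and a simple oracle-efficient algorithm attains it (Theorem~\ref{thm:sep}).

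Finally, we attain the frontier of Theorem~\ref{thm:vc} under one-sided label feedback, without a separating set, in time polynomial in $T$ for each fixed class (Section~\ref{sec:partial}). We close with limitations and open problems (Section~\ref{sec:conclusion}).

\subsection{Related Work}

Beyond the work above, the closest literature concerns online learning with long-term constraints. Sinha and Vaze (2024) obtain $O(\sqrt T)$ regret and $\tO(\sqrt T)$ cumulative violation. Sinha and Vaze (2025) obtain a trade-off with product $\tO(T)$ for experts and in fixed dimension. They observe the constraint functions and add up the \emph{sizes} of violations. We observe only a pair and \emph{count} violations, and our benchmark is an infinite-dimensional convex set. Our restart schedule is a relative of their exponentially growing multiplier. Learning a function from threshold feedback also appears in contextual search (Liu et al., 2021), where the target is fixed rather than selected by a sequence of losses.

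Our proofs build on several known tools. Sequential covers are due to Ben-David et al.\ (2009) and Rakhlin et al.\ (2015). Running exponential weights on a hierarchy of covers is known as algorithmic chaining (Gaillard and Gerchinovitz, 2015; Cesa-Bianchi et al., 2017). What we add is a lower bound on the progress that one report forces in such a hierarchy. The exponent $2v/(v+1)$ is familiar from the entropy of convex hulls (Ball and Pajor, 1990), and our sequential version uses the sparse approximation of Makovoz (1996).

Section~\ref{sec:partial} borrows from Bubeck et al.\ (2020) the idea that the Steiner point of a shrinking convex set moves only when its mean width drops. It also uses implicit exploration (Neu, 2015) and the learner of Kozachinskiy and Steifer (2024). Unconstrained online learning from an oracle, with a polynomial number of calls whose degree depends on the class, is due to Assos et al.\ (2023) and was improved by Attias et al.\ (2026).

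\section{Individual Fairness Without Slack}\label{sec:model}

A \emph{policy} is a function $\pi:\cX\to[0,1]$, giving each individual's probability of acceptance. We write $\Pi$ for a class of policies. For a hypothesis class $\cH\subseteq\{0,1\}^{\cX}$, we write $\Delta\cH$ for its finite mixtures. We call $\cH$ \emph{online learnable} if its Littlestone dimension is finite. Other classes force linear regret even without auditors. An \emph{optimization oracle} returns a hypothesis minimizing a given weighted sum $\sum_i a_ih(x_i)$.

Throughout, $T\ge2$. The notation $\tO$ hides powers of $\log T$, and the hidden constants and powers may depend on the class and on the number $k$ of individuals per round.

\subsection{Online Learning Setting}

\begin{definition}[Fairness violation]
Let $d:\cX^2\to[0,\infty)$ be symmetric and let $\alpha\in[0,1]$. Probabilities $q\in[0,1]^k$ for individuals $x_1,\dots,x_k$ have an $\alpha$-violation on $(l,r)$ if $q_l-q_r>d(x_l,x_r)+\alpha$.
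\end{definition}

A monotone auditing scheme decides each pair as a single auditor would (Bechavod, 2024, Section 2.2). We may therefore represent the scheme of round $t$ by one function $d^t$. We exclude the scheme that objects even when no auditor does.

\begin{algorithm}[H]
\caption{Online Learning with Individual Fairness}\label{alg:setting}
For $t=1,\dots,T$:
\begin{enumerate}
\item The adversary selects individuals $x^t\in\cX^k$, labels $y^t\in\{0,1\}^k$ and a function $d^t$.
\item The learner sees $x^t$, announces $q^t\in[0,1]^k$, and suffers $\Err^t(q^t):=\sum_i|q^t_i-y^t_i|$.
\item If $q^t$ has an $\alpha$-violation with respect to $d^t$, one violating pair $(l,r)$ is reported.
\item The learner sees $y^t$.
\end{enumerate}
\end{algorithm}

A policy is \emph{fair} if $\pi(x^t_l)-\pi(x^t_r)\le d^t(x^t_l,x^t_r)$ for all $t,l,r$. We assume that some policy in $\Pi$ is fair, which is automatic if $\Pi$ contains a constant. Let $\Viol_T$ be the number of rounds with a report. Writing $\Err^t(\pi)$ for the error of $\pi$'s probabilities on $x^t$, let
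\[
\Reg_T:=\sup_{\text{fair }\pi\in\Pi}\ \sum_{t=1}^T\big[\Err^t(q^t)-\Err^t(\pi)\big].
\]

\begin{remark}
Bechavod (2024) also considers competing with policies that have no $(\alpha-\epsilon)$-violation. Replacing $d^t$ by $d^t+\alpha-\epsilon$ turns this into our setting with sensitivity $\epsilon$. Our upper bounds for $\alpha=0$ therefore cover the unrelaxed benchmark at every sensitivity.
\end{remark}

In that paper, the learner reveals a whole policy before the adversary moves. At $\alpha=0$ this order rules out any sublinear bound that is polynomial in $\log|\cH|$.

\begin{proposition}
Let $\alpha=0$ and $k=4$, and let $\cH$ be the coordinate functions on $\{0,1\}^{T+1}$. If the learner must reveal $\pi^t:\cX\to[0,1]$ before the adversary moves, the adversary can force $\Reg_T+\Viol_T\ge T$.
\end{proposition}
\begin{proof}
If $\pi^t(\mathbf1)\le\pi^t(\mathbf0)$, present $\mathbf0,\mathbf1,\mathbf0,\mathbf1$ with labels $0,1,0,1$ and $d^t\equiv1$. The learner's error is at least $2$, and every hypothesis has error $0$.

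Otherwise there are neighbors $x,x'$ in the cube with $\pi^t(x)>\pi^t(x')$. Present $\mathbf0,\mathbf1,x,x'$ with the same labels, and let $d^t$ be $0$ on $\{x,x'\}$ and $1$ elsewhere. The learner has a violation and error at least $1$. All hypotheses but one are fair in this round and have error $1$. After $T$ rounds some hypothesis is still fair.
\end{proof}

Our bounds use the following dimension (Rakhlin et al., 2015, up to a factor of two in the scale).

\begin{definition}[Sequential fat-shattering dimension]
A tree of depth $N$ assigns to each $\sigma\in\{\pm1\}^N$ and $i\in[N]$ an individual $x_i$ and a number $\zeta_i$, both depending only on $\sigma_1,\dots,\sigma_{i-1}$. It is $\beta$-shattered if for every $\sigma$ some $\pi_\sigma\in\Pi$ satisfies $\sigma_i(\pi_\sigma(x_i)-\zeta_i)\ge\beta$ for all $i$. We write $\sfat_\beta(\Pi)$ for the supremum of the depths of such trees.
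\end{definition}

\subsection{Closing Gaps and Restarting}

All our algorithms have an accuracy parameter $\kappa\in[T^{-1/2},1]$, and we put
\[
\gamma:=\alpha+\kappa .
\]
They compute tentative probabilities $z^t\in[0,1]^k$ and announce $q^t=\close(z^t)$, where
\[
\close(z)_i:=z_i+\text{length of }\Big([z_i,1]\cap\bigcup_{j=1}^k[z_j,z_j+\kappa]\Big).
\]
This makes every report informative.

\begin{lemma}\label{lem:close}
We have $z^t_i\le q^t_i\le\min\{1,z^t_i+k\kappa\}$. If $(l,r)$ is reported in round $t$, then every fair $\pi$ satisfies $\pi(x^t_l)-\pi(x^t_r)\le z^t_l-z^t_r-\gamma$.
\end{lemma}
\begin{proof}
The first claim is immediate. If $z_l\ge z_r$, then $q_l-q_r$ is the length of the part of $[z_r,z_l]$ outside the union. It thus lies between $0$ and $(z_l-z_r-\kappa)_+$. A reported pair has $q_l>q_r$, so $z_l-z_r-\kappa\ge q_l-q_r>d^t(x_l,x_r)+\alpha$.
\end{proof}

Our algorithms also run in \emph{epochs}, numbered from $0$. An epoch ends with its $M$-th report, and is then called \emph{complete}. Epoch $i$ starts afresh with the parameter $\tau=2^i\kappa T$. The \emph{excess} of an epoch over $\pi$ is the sum of $\frac1k[\Err^t(z^t)-\Err^t(\pi)]$ over its rounds.

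\begin{lemma}\label{lem:epochs}
Let $C\ge1$. Suppose that for every fair $\pi\in\Pi$, each epoch has excess at most $C\tau$, and each complete epoch has excess at most $-2C\tau$. Then $\Reg_T\le(kC+k^2)\kappa T$ and $\Viol_T\le M(1+\log_2T)$.
\end{lemma}
\begin{proof}
With one epoch, the total excess is at most $C\kappa T$. With more, the last excess is cancelled by the one before it, and the others are negative. Passing from $z^t$ to $q^t$ costs at most $k^2\kappa$ per round. Finally, every excess is at least $-T$, so epoch $i$ can be complete only if $2^{i+1}\le T$.
\end{proof}

\section{The Optimal Accuracy--Fairness Frontier}\label{sec:frontier}

An \emph{expert} is a deterministic rule that reads individuals one at a time and outputs a value in $[0,1]$ for each. We feed experts all $n:=kT$ individuals in order, without restarts. Proofs omitted from this section are in Appendix~\ref{app:proofs}.

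\begin{lemma}[after Rakhlin et al., 2015]\label{lem:cover}
Let $\beta_j=2^{-j}$. There is a set $E_j$ of at most $(1+n2^j)^{\sfat_{\beta_j/2}(\Pi)}$ experts with the following property. For every sequence of $n$ individuals and every $\pi\in\Pi$, some expert in $E_j$ is within $\beta_j$ of $\pi$ on the whole sequence.
\end{lemma}

It is natural to run exponential weights on one such cover and discard the experts refuted by a report. However, low regret requires predicting the weighted \emph{mean}, and a $\gamma$ fraction of the experts can move the mean by $\gamma$. A report may then remove only this fraction, which loses a factor $1/\gamma$. We exploit the fact that such experts are far from the mean. They can be refuted at a coarse scale, where the cover is small.

\subsection{A Chained Potential}

Fix $p\ge1$, and let $J=\lce\log_2(5/\kappa)\rceil$ and $J'=\lceil\log_2(5/\gamma)\rceil$. Consider the tree whose nodes at depth $j\le J$ are the tuples in $E_1\times\dots\times E_j$.

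For each arriving individual, every node proposes an interval. The root proposes $[0,1]$. A node at depth $j$ intersects its parent's interval with the closed interval of radius $\beta_j$ around its last expert's output. If the intersection is empty, it proposes the left endpoint of the parent's interval. A leaf predicts the midpoint of its interval.

Thus the intervals are nested, and have length at most $2\beta_j$ at depth $j$. By Lemma~\ref{lem:cover}, every $\pi\in\Pi$ is \emph{represented} by a leaf whose interval contains $\pi(x)$ for every individual $x$ in the sequence.

Given scores $G$ on the leaves, set $\Phi_u=G(u)$ for a leaf $u$. For a node $u$ at depth $j-1$, set
\[
\Phi_u=\tau\beta_j^p\,\log\Big(\frac1{|E_j|}\sum_{\text{children }u'}\exp\frac{\Phi_{u'}}{\tau\beta_j^p}\Big).
\]
Let $\Phi(G)$ be the value at the root. Let $\mu_G$ be the law of the leaf reached by choosing each child with probability proportional to its term in this sum.

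\begin{algorithm}[H]
\caption{Chained Exponential Weights (one epoch)}\label{alg:chain}
Set $G=0$ and $\Gamma=8J\beta_{J'}^{1-p}/\tau$. In each round $t$:
\begin{enumerate}
\item Let $z^t$ be the mean prediction under $\mu_G$, and announce $\close(z^t)$.
\item For each leaf $u$, let $f(u)$ be its error in this round divided by $k$.
\item If there is no report, let $g=0$. If $(l,r)$ is reported, let
\[
g(u)=\big(\min I_l-\max I_r-(z^t_l-z^t_r-\gamma)\big)_+,
\]
where $I_l,I_r$ are the intervals proposed for $x^t_l,x^t_r$ by the ancestor of $u$ at depth $J'$.
\item Update $G\leftarrow G-f-g/(2\Gamma)$.
\end{enumerate}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Let $A,p\ge1$ and $T^{-1/\max\{2,p\}}\le\kappa\le1$. Suppose that $\sfat_\beta(\Pi)\le A\beta^{-p}$ for all $\beta\ge\kappa/20$. For a suitable $M$, Algorithm~\ref{alg:chain} guarantees on every sequence:
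\begin{enumerate}
\item \textbf{Accuracy}: $\Reg_T=O(A\kappa T\log^2T)$.
\item \textbf{Fairness}: $\Viol_T=O\big(A(\alpha+\kappa)^{-p}\log^4T\big)$.
\end{enumerate}
The constants depend only on $k$ and $p$.
\end{theorem}

\begin{proof}
We bound the change in $\Phi$ due to the labels and to a report separately, and then combine the two.

Let $\psi$ be a function on the leaves, and differentiate along $G+\lambda\psi$. At depth $j-1$ we get $\Phi_u'=\E\,\Phi'_{u'}$ and $\Phi''_u=\E\,\Phi''_{u'}+\Var(\Phi'_{u'})/(\tau\beta_j^p)$, where $u'$ is the random child. So $\Phi'_u$ is the conditional mean of $\psi$ below $u$, and
\begin{equation}\label{eq:deriv}
\Phi'=\E\,\psi,\qquad
0\le\Phi''\le\sum_{j=1}^J\frac{\E\,\Var(\psi\mid\text{ancestor at depth }j-1)}{\tau\beta_j^p}.
\end{equation}
The expectations are under $\mu_{G+\lambda\psi}$. In particular, $\Phi$ is convex.

\emph{Labels.} Below a node at depth $j-1$, the function $f$ varies by at most $4\beta_j$, so its conditional variance is at most $4\beta_j^2$. Let $W=\sum_{j=1}^J\beta_j^{2-p}$. Since the error is affine in the predictions, \eqref{eq:deriv} gives
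\begin{equation}\label{eq:labels}
\Phi(G-2f)\le\Phi(G)-\tfrac2k\Err^t(z^t)+8W/\tau .
\end{equation}

\emph{Reports.} The function $g$ is nonnegative and varies by at most $8\beta_j$ below a node at depth $j-1$. Its conditional variance is therefore at most $8\beta_j$ times its conditional \emph{mean}. For $j>J'$ this variance is zero.

Put $\varphi(\lambda)=\Phi(G-\lambda g)$. By \eqref{eq:deriv}, $p\ge1$ and convexity, for all $\lambda\ge0$,
\[
\varphi''(\lambda)\le-\Gamma\varphi'(\lambda)\le-\Gamma\varphi'(0).
\]
The intervals $I_l,I_r$ contain the leaf's predictions and have length at most $2\beta_{J'}$. So after a report, $-\varphi'(0)=\E_{\mu_G}g\ge\gamma-4\beta_{J'}\ge\beta_{J'}$. Taylor's theorem now gives
\begin{equation}\label{eq:reports}
\Phi(G-g/\Gamma)\le\Phi(G)-\frac{\beta_{J'}}{2\Gamma}=\Phi(G)-\frac{\tau\beta_{J'}^p}{16J}.
\end{equation}

\emph{An epoch.} The updated scores are the average of $G-2f$ and $G-g/\Gamma$. By convexity, \eqref{eq:labels} and \eqref{eq:reports}, an epoch with $V$ reports ends with
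\[
\Phi\le-\frac1k\sum_t\Err^t(z^t)+\frac{4WT}\tau-V\frac{\tau\beta_{J'}^p}{32J}.
\]
Let $\pi$ be fair and let $u^*$ represent it. By Lemma~\ref{lem:close}, $g(u^*)=0$ in every round. Keeping only the ancestors of $u^*$ in the definition of $\Phi$, we get
\[
\Phi\ge G(u^*)-\tau B\ge-\frac1k\sum_t\Err^t(\pi)-\kappa T-\tau B,
\]
where $B=\sum_j\beta_j^p\log|E_j|\le2^pAJ\log(1+n2^J)$.

The assumption on $\kappa$ and $\beta_J>\kappa/10$ imply $W\le10^pJ\kappa^2T$. Since $\tau\ge\kappa T$, the excess is at most
\[
\tau\Big(C-\frac{V\beta_{J'}^p}{32J}\Big),\qquad\text{where } C=B+1+4\cdot10^pJ=O(A\log^2T).
\]
Take $M=\lceil96JC\beta_{J'}^{-p}\rceil$. Since $\beta_{J'}>\gamma/10$, Lemma~\ref{lem:epochs} completes the proof.
\end{proof}

\subsection{A Matching Lower Bound}

For individuals $x_-,x_+$, let $\Pi_\pm=\{\pi\in\Pi:\pi(x_-)=0,\ \pi(x_+)=1\}$. The idea is to place a third individual on the line between these two. To be accurate on the endpoints and fair to all three, the learner must know where on the line the third one lies.

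\begin{theorem}\label{thm:lower}
Let $R\ge1$. Suppose a possibly randomized learner has $\E\,\Reg_T\le R$ and $\E\,\Viol_T\le V$ against every oblivious adversary who uses one fixed pseudometric. Then
\[
V+3\ \ge\ \frac{\min\{T,D\}}{100\log_2(k^2T+1)}
\]
in each of the following cases.
\begin{enumerate}
\item $k\ge3$, and $D=\sfat_\beta(\Pi_\pm)$ for any $x_-,x_+$, with $\beta=600(\alpha+R/T)$.
\item $k\ge2$, $\Pi=\Delta\cH$ where $\cH$ contains a non-constant hypothesis, and $D=\sfat_\beta(\Pi)$, with $\beta=600(\alpha+(R+V)/T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=\min\{T,D\}$. We may assume $N\ge1$ and $V\le T/100$. Take a $\beta$-shattered tree of depth $N$ and a uniformly random path $\sigma$, with individuals $x_1,\dots,x_N$. Split the rounds into $N$ consecutive blocks, each of length at least $T/(2N)$.

The auditor uses $d(x,x')=|\pi^*(x)-\pi^*(x')|$ for a policy $\pi^*$ given below, and reports the first violating pair. Thus $\pi^*$ is fair. The first two individuals of each round have labels $0$ and $1$. In block $i$, any further individuals are copies of $x_i$ with independent uniform labels. These contribute nothing to the expected regret against $\pi^*$. So if $\rho_t$ is the regret against $\pi^*$ on the first two individuals, then $\E\sum_t\rho_t\le R$.

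In both cases we turn each $q^t$ in block $i$ into a guess of $\sigma_i$, so that at most $T/50$ guesses are wrong in expectation.

\emph{Case 1.} Let $\pi^*=\pi_\sigma\in\Pi_\pm$, and let the first two individuals be $x_-,x_+$. Then $\rho_t=q^t_1+1-q^t_2\ge0$. In a round without a report,
\[
q^t_2-1+\pi^*(x_i)-\alpha\ \le\ q^t_3\ \le\ q^t_1+\pi^*(x_i)+\alpha,
\]
so $|q^t_3-\pi^*(x_i)|\le\rho_t+\alpha$. Guess the sign of $q^t_3-\zeta_i$. This is correct unless there is a report or $\rho_t\ge\beta/2$. The expected number of wrong guesses is at most $V+2R/\beta\le T/50$.

\emph{Case 2.} Choose $h\in\cH$ and $x_-,x_+$ with $h(x_-)=0$ and $h(x_+)=1$. Let $\pi^*=\frac23h+\frac13\pi_\sigma$. Let the first two individuals $(x,x')$ be $(x_-,x_i)$ if $h(x_i)=1$, and $(x_i,x_+)$ otherwise. Then $\pi^*(x')>\pi^*(x)$, and
\[
\rho_t=\tfrac23+\tfrac13\big(\pi_\sigma(x')-\pi_\sigma(x)\big)-(q^t_2-q^t_1).
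\]
Always $\rho_t\ge-1$, and $\rho_t\ge-\alpha$ when there is no report. Hence $\E\sum_t|\rho_t|\le R+2V+2\alpha T\le\beta T/300$.

Take as \emph{advice} the values $\pi_\sigma(x_-)$ and $\pi_\sigma(x_+)$, rounded to the nearest multiples of $\beta$. From the advice and $q^t$ we can estimate $\pi_\sigma(x_i)$ to within $3|\rho_t|+\beta/2$. Comparing this estimate with $\zeta_i$ gives $\sigma_i$ unless $|\rho_t|\ge\beta/6$. Again at most $T/50$ guesses are wrong in expectation.

\emph{Encoding the path.} Take the majority of the guesses in each block. The expected fraction of wrong blocks is at most $0.08$. By subadditivity and concavity, the set of wrong blocks has entropy at most $N/2$ bits.

The reports can be listed as (round, pair) symbols followed by an end symbol. Their entropy is thus at most $(V+1)\log_2(k^2T+1)$. Since $\beta\ge600/T$, the advice fits in two more symbols.

Now condition on the learner's coins and the random labels, which are independent of $\sigma$. The reports, the advice and the set of wrong blocks then determine $\sigma$. Indeed, knowing $\sigma_1,\dots,\sigma_{i-1}$, we can simulate block $i$, compute its guess, and correct it. Therefore $N\le N/2+(V+3)\log_2(k^2T+1)$.
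\end{proof}

\subsection{The Frontier of a Hypothesis Class}

We now specialize to $\Pi=\Delta\cH$. For a prime $P$, let $\cH_{P,v}$ consist of the indicators of the sets $F\cup\{x_+\}$, where $F$ is an affine hyperplane of $\mathbb F_P^v$. Here $x_-$ and $x_+$ are two extra points. Let $\cH_v$ be the union of these classes over all primes, with the spaces $\mathbb F_P^v$ disjoint, together with the zero classifier.

\begin{lemma}\label{lem:hull}
Let $v\ge1$.
\begin{enumerate}
\item If $\cH$ is infinite, then $\sfat_{1/(2N)}(\Delta\cH)\ge N$ for all $N$.
\item If $\cH$ is online learnable with VC dimension at most $v$, then $\sfat_\beta(\Delta\cH)=O\big(\beta^{-2v/(v+1)}\log(2/\beta)\big)$ for $\beta\le1$.
\item If $P^{v-1}\ge8\log(8P^v)$, then $\sfat_\beta(\Delta\cH_{P,v})\ge\lfloor P^v/2\rfloor$ for $\beta=\big(128P^{v+1}\log(8P^v)\big)^{-1/2}$.
\item $\cH_v$ is online learnable and has VC dimension at most $v$.
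\end{enumerate}
\end{lemma}

\begin{theorem}[Minimax frontier]\label{thm:vc}
Let $v\ge1$, $\alpha\in[0,1]$ and $\sqrt T\le R\le T$.
\begin{enumerate}
\item Every online learnable class of VC dimension at most $v$ admits regret $\tO(R)$ with $\tO\big((\alpha+R/T)^{-2v/(v+1)}\big)$ violations.
\item For $\cH_v$ and $k\ge3$, every learner that guarantees expected regret at most $R$ has, on some sequence, $\E\,\Viol_T+3=\tilde\Omega\big((\alpha+R/T)^{-2v/(v+1)}\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, combine Lemma~\ref{lem:hull}(2) with Theorem~\ref{thm:upper}, taking $\kappa=R/T$ and $A=O(\log T)$.

For the second, we claim that for small $\beta$, $\sfat_\beta(\Pi_\pm)$ is at least of order $\beta^{-2v/(v+1)}/\log(1/\beta)$. If $v=1$, apply Lemma~\ref{lem:hull}(1) to the nonzero hypotheses. If $v\ge2$, apply Lemma~\ref{lem:hull}(3), choosing $P$ by Bertrand's postulate. Theorem~\ref{thm:lower}(1) now gives the bound. When $\beta$ exceeds a constant, the bound is trivial.
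\end{proof}

To describe a single class, define
\[
p(\cH)=\limsup_{\beta\to0}\frac{\log\sfat_\beta(\Delta\cH)}{\log(1/\beta)}.
\]
Let $b^*(a)$ be the infimum of those $b$ for which, at $\alpha=0$, expected regret $\tO(T^a)$ and $O(T^b)$ expected violations are simultaneously achievable.

\begin{theorem}[Frontier of each class]\label{thm:class}
Let $\cH$ be infinite and online learnable, with VC dimension $v$, and let $k\ge2$. Then $p=p(\cH)$ lies in $[1,\frac{2v}{v+1}]$, and
\[
b^*(a)=p\,(1-a)\qquad\text{for all }\ \tfrac p{p+1}\le a<1 .
\]
If $k\ge3$, and there are individuals $x_-,x_+$ that every hypothesis rejects and accepts respectively, this holds for all $\frac12\le a<1$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:hull} gives the range of $p$. Applying Theorem~\ref{thm:upper} with $\kappa=T^{a-1}$ and any exponent in $(p,2]$ gives $b^*(a)\le p(1-a)$.

Suppose some $b<p(1-a)$ is achievable. If $a\ge p/(p+1)$, then $b<a$ and we use Theorem~\ref{thm:lower}(2). Under the additional assumption we use Theorem~\ref{thm:lower}(1). Either way $\beta=\tO(T^{a-1})$.

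Choose $p'<p$ and $a'\in(a,1)$ with $b<p'(1-a')$. There are arbitrarily small $\beta_0$ with $\sfat_{\beta_0}(\Delta\cH)\ge\beta_0^{-p'}$. For $T=\lceil\beta_0^{-1/(1-a')}\rceil$ we eventually have $\beta\le\beta_0$. Then $V+3=\tilde\Omega(T^{p'(1-a')})$, a contradiction.
\end{proof}

Finally, we consider the computational model of Bechavod (2024). There the learner has an optimization oracle and a \emph{separating set} $Q$, on which any two distinct hypotheses differ. Bounds may be polynomial in $s=|Q|$.

\begin{theorem}\label{thm:sep}
Let $\alpha=0$, $s\ge1$ and $T^{-1/2}\le\kappa\le1$. With $O(\kappa^{-2}\log(kT))$ oracle calls per round, one can guarantee with probability $1-1/T$:
\begin{enumerate}
\item \textbf{Accuracy}: $\Reg_T\le(4sk+k^2)\kappa T$.
\item \textbf{Fairness}: $\Viol_T=O(s^2\kappa^{-2}\log T)$.
\end{enumerate}
Conversely, for $k\ge3$ there is a class with $s=O(\log T)$ on which expected regret at most $\kappa T$ forces $\E\,\Viol_T+3=\Omega(\kappa^{-2}/\log^2(kT))$.
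\end{theorem}

In this model, the best common exponent for regret and violations is therefore $2/3$.

\section{Partial Information}\label{sec:partial}

We now change the last step of Algorithm~\ref{alg:setting}. Individual $i$ is accepted with probability $q^t_i$, and the learner sees $y^t_i$ only upon acceptance. We also want to avoid the tree of Section~\ref{sec:frontier}, whose size is exponential in a power of $T$.

Fix a class $\cH$ of VC dimension at most $v\ge1$ and Littlestone dimension $d_{\mathrm L}<\infty$. Kozachinskiy and Steifer (2024) give an efficient deterministic learner $\cA$ that makes at most $m=O(256^{d_{\mathrm L}})$ mistakes on any sequence consistent with $\cH$. It needs only an oracle that returns a consistent hypothesis. We write $\cA(S)$ for its classifier after reading a list $S$ of examples.

\begin{lemma}[after Ben-David et al., 2009]\label{lem:experts}
For sequences of any given length $n$, there is a set $E$ of at most $(n+1)^m$ binary experts whose labelings of each sequence are exactly the labelings by $\cH$. Each expert runs in polynomial time given an optimization oracle.
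\end{lemma}
\begin{proof}
Take one expert for each set of at most $m$ positions. It runs $\cA$ on its own earlier labels and flips the prediction at these positions. If the resulting labels are inconsistent with $\cH$, it outputs the other label instead. A hypothesis $h$ is reproduced by the set of positions at which $\cA$ errs on $h$.
\end{proof}

\subsection{Randomly Perturbed Cutting Planes}

We maintain scores $\theta\in\mathbb R^E$ and a polytope $K$ of distributions on $E$, which each report cuts. We write $\mu(\psi)$ for the mean of $\psi$ under $\mu$, and $e^t_i$ for the label that expert $e$ gives to $x^t_i$.

With an entropy regularizer alone, a cut of depth $\gamma$ guarantees progress only of order $\gamma^2$. We improve on this by grouping the experts at several resolutions and adding Gaussian noise to each group. Within a group, the entropy faces only a small variance. Between groups, the noise makes the progress linear in the depth of the cut.

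In this section let
\[
J=\lfloor v^{-1}\log_2M\rfloor,\qquad\eta=\tfrac12\sqrt{2^J/M},\qquad b=J+1+\log(|E|M).
\]
Each expert $e$ has lists of examples $S_0(e),\dots,S_J(e)$. Its \emph{type at level $j$} is $(S_0(e),\dots,S_j(e))$. Give each type $Y$ an independent standard Gaussian $\xi_Y$, and let $Z(e)$ be the sum of $\xi_Y$ over the $J+1$ types of $e$. Define
\[
\phi_K(\theta)=\max_{\mu\in K}\{\mu(\theta)+\Ent(\mu)\},\qquad\Phi_K(\theta)=\E\,\phi_K(\theta+Z),
\]
where $\Ent$ is Shannon entropy. Let $\bar\mu$ be the expectation over $Z$ of the maximizer in $\phi_K(\theta+Z)$.

\begin{algorithm}[H]
\caption{Perturbed Cutting Planes (one epoch)}\label{alg:partial}
Set $\theta=0$, let $K$ contain all distributions on $E$, and empty all lists. In each round $t$:
\begin{enumerate}
\item Compute $z^t\in[0,1]^k$ with $|z^t_i-\bar\mu(e^t_i)|\le\kappa/8$ for all $i$. Announce $q^t=\close(z^t)$.
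\item Let $\hat w^t_i=(1-y^t_i)/(q^t_i+\kappa)$ if individual $i$ is accepted, and $\hat w^t_i=0$ otherwise. Subtract $\hat f^t/\tau$ from $\theta$, where $\hat f^t(e)=\frac1k\sum_i(2\hat w^t_ie^t_i+1-e^t_i)$.
\item If $(l,r)$ is reported, let $c(e)=e^t_l-e^t_r$. Call $e$ \emph{missed at level $j$} if $\cA(S_j(e))$ disagrees with $e$ on $x^t_l$ or $x^t_r$.
\begin{enumerate}
\item Add to $K$ the constraint $\mu(c)\le z^t_l-z^t_r-3\gamma/4$. Subtract $\eta^2$ from $\theta(e)$ for each $e$ missed at level $J$.
\item \emph{Mark} the report at each level $j$ independently with probability $2^j/M$. If it is marked, each $e$ missed at level $j$ appends to $S_j(e)$ the first individual on which it was missed, with its own label. Subtract $b$ from $\theta(e)$ if any list of $e$ changed.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:partial}
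Let $\cH$ be online learnable with VC dimension at most $v$, and let $T^{-1/2}\le\kappa\le1$. For a suitable $M$, Algorithm~\ref{alg:partial} guarantees against $\Delta\cH$, under one-sided feedback and for any adaptive adversary, with probability $1-1/T$:
\begin{enumerate}
\item \textbf{Accuracy}: $\Reg_T=\tO(\kappa T)$.
\item \textbf{Fairness}: $\Viol_T=\tO\big((\alpha+\kappa)^{-2v/(v+1)}\big)$.
\end{enumerate}
Given an optimization oracle, it runs in time $(kT)^{O(m)}$.
\end{theorem}

We prove the theorem using two lemmas. All hidden factors below are uniform over $M\le T$.

By Lemma~\ref{lem:experts}, each fair $\pi\in\Delta\cH$ agrees on the whole sequence with a distribution $\mu^*$ on $E$. By Lemma~\ref{lem:close}, $\mu^*$ satisfies every constraint of $K$ with slack $\gamma/4$.

If $\mu$ is the maximizer in $\phi_K(\theta)$, first-order optimality gives
\begin{equation}\label{eq:kl}
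\mu'(\theta)+\Ent(\mu')\le\phi_K(\theta)-\KL(\mu'\|\mu)\qquad\text{for all }\mu'\in K.
\end{equation}
We also use the variational inequality $\mu'(\psi)\le\KL(\mu'\|\mu)+\log\mu(\exp\psi)$. Together with Jensen's inequality, these imply
\begin{equation}\label{eq:mgf}
\Phi_K(\theta+\psi)\le\Phi_K(\theta)+\log\bar\mu(\exp\psi).
\end{equation}

Consider a round with a report, and let $\theta$, $K$ and the lists be as at its start. Let $K'$ be the cut polytope, and let $\chi$ be the indicator of being missed at level $J$. The \emph{progress} of the report is
\[
\Delta=\Phi_K(\theta)-\Phi_{K'}(\theta-2\eta^2\chi)\ \ge0 .
\]
Let $c_j(e)=\cA(S_j(e))(x^t_l)-\cA(S_j(e))(x^t_r)$, and $c_{-1}=0$. The difference $c_j-c_{j-1}$ takes a single value $a_Y$ on each level-$j$ type $Y$ that currently occurs. Put $\Lambda^2=\sum_Ya_Y^2$, summing over all levels.

\begin{lemma}\label{lem:progress}
There is $\ell=\tO(1)$ such that every report satisfies $\gamma/2\le(\Delta+1/M)(\ell\Lambda+5/\eta)$.
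\end{lemma}
\begin{proof}
Let $D=\phi_K(\theta+Z)-\phi_{K'}(\theta+Z)\ge0$, and let $\bar\mu'$ be the expected maximizer over $K'$. By monotonicity, $\E D\le\Delta$. By monotonicity and \eqref{eq:mgf}, $\eta^2\bar\mu(\chi)\le\Delta$. By the accuracy of $z^t$ and the definition of the cut,
\[
\gamma/2\le(\bar\mu-\bar\mu')(c)=(\bar\mu-\bar\mu')(c-c_J)+(\bar\mu-\bar\mu')(c_J).
\]

For the first term, \eqref{eq:kl} and joint convexity give $\KL(\bar\mu'\|\bar\mu)\le\E D$. Note that $|c-c_J|\le2\chi$ and $\eta\le\frac12$. Apply the variational inequality to $-\eta(c-c_J)$, using $\exp(x)\le1+x+x^2$ for $|x|\le1$. This gives
\[
(\bar\mu-\bar\mu')(c-c_J)\le\E D/\eta+4\eta\,\bar\mu(\chi)\le5\Delta/\eta .
\]

For the second term, shifting each $\xi_Y$ by $\lambda a_Y$ shifts $Z$ by $\lambda c_J$. Also, the gradient of $\phi_K$ is its maximizer. Let $X=\sum_Ya_Y\xi_Y$, a centered Gaussian of variance $\Lambda^2$. Gaussian integration by parts and Cauchy--Schwarz give, for any $\ell\ge1$,
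\[
(\bar\mu-\bar\mu')(c_J)=\E[DX]\le\ell\Lambda\,\E D+\E[D(X-\ell\Lambda)_+]\le\ell\Lambda\Delta+\Lambda\sqrt{\E D^2}\,\exp(-\ell^2/4).
\]
Each round changes a score by at most $4+b$, and $D\le2\|\theta+Z\|_\infty+\log|E|$. Hence $\sqrt{\E D^2}=\tO(T)$. Some $\ell=\tO(1)$ therefore makes the last term at most $\Lambda/M$.
\end{proof}

\begin{lemma}\label{lem:types}
With probability $1-1/(3T)$, the following hold in every epoch. Each expert is missed at level $j$ at most $\tO(M/2^j)$ times. The sum of $\Lambda^2$ over the reports is $\tO(M^{2-1/v})$.
\end{lemma}
\begin{proof}
Every entry of $S_j(e)$ is a mistake of $\cA$ on a sequence consistent with $\cH$, so $|S_j(e)|\le m$. Let $N_j(e)$ count the misses of $e$ at level $j$. Each miss extends the list with probability $2^j/M$, so $\exp\big(2^{j-1}N_j(e)/M-|S_j(e)|\big)$ is a supermartingale. Hence $N_j(e)\le2(m+L)M/2^j$, except with probability $\exp(-L)$.

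By a Chernoff bound, at most $2^{j+1}+L$ reports are marked at level $j$, again except with probability $\exp(-L)$. Some $L=\tO(1)$ allows a union bound over experts, levels and epochs.

Throughout an epoch, an expert's level-$j$ type is determined by its labels on the reports marked at levels up to $j$. These involve $\tO(2^j)$ individuals. By the Sauer--Shelah lemma, they have $\tO(2^{jv})$ labelings. Choose one representative expert for each labeling.

For $j\ge1$, a level-$j$ type with $a_Y\ne0$ contains a representative that is missed at level $j$ or $j-1$. For $j=0$ we use only that there are at most $M$ reports. Since $a_Y^2\le4$, the sum of $\Lambda^2$ is at most $\sum_{j\le J}\tO(2^{jv}M/2^j)=\tO(M^{2-1/v})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
\emph{Computation.} To find $z^t$, draw $Z$ independently $\tO(\kappa^{-2})$ times, solve each concave program approximately, and average the predictions. The polytope $K$ contains $(1-\gamma/8)\mu^*+(\gamma/8)\mu$ for every distribution $\mu$. So the ellipsoid method finds a feasible point within $\kappa^2/512$ of the optimum, in time polynomial in $|E|$ and $T$.

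By \eqref{eq:kl} and Pinsker's inequality, this point is within $\kappa/16$ of the maximizer in $\ell_1$. By Hoeffding's inequality, step 1 is then accurate in all rounds with probability $1-1/(3T)$.

\emph{Estimation.} Write $w=1-y$, omitting indices. Replacing $\hat w$ by $w$ in $\hat f^t$ gives $\Err^t/k$ up to a constant. From $x/(1+x)\le\log(1+x)$ we get $\E\exp(\kappa\hat w)\le1+\kappa w\le\exp(\kappa w)$. Moreover, $z\hat w\in[0,1]$ and $\E[z(w-\hat w)]\le\kappa$, because $z\le q$. These expectations are conditional on everything before the acceptance draw.

Apply Markov's and Azuma's inequalities with a union bound. With probability $1-1/(3T)$, for every interval of rounds, every position $i$ and every expert $e$,
\[
\sum_te^t_i(\hat w^t_i-w^t_i)\le\tO(1/\kappa),\qquad
\sum_t\hat w^t_i\le T+\tO(1/\kappa),\qquad
\sum_tz^t_i(w^t_i-\hat w^t_i)\le\kappa T+\tO(\sqrt T).
\]
Recall that $1/\kappa\le\sqrt T\le\kappa T$, and that $z^t$ is within $\kappa/8$ of the predictions of $\bar\mu^t$. The excess of an epoch is therefore at most
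\begin{equation}\label{eq:est}
\sum_t(\bar\mu^t-\mu^*)(\hat f^t)+\tO(\kappa T).
\end{equation}
Also $\bar\mu^t(\hat f^t)\le3$ and $\max_e\hat f^t(e)\le\frac1k\sum_i(2\hat w^t_i+1)$. Hence $\sum_t\bar\mu^t\big((\hat f^t)^2\big)=\tO(T)$.

\emph{The potential.} In a round without a report, set $K'=K$, $\chi=0$ and $\Delta=0$. We use convexity, the inclusion $K'\subseteq K$, and \eqref{eq:mgf} with $\exp(-x)\le1-x+x^2/2$ for $x\ge0$:
\begin{align*}
\Phi_{K'}(\theta-\hat f/\tau-\eta^2\chi)
&\le\tfrac12\Phi_K(\theta-2\hat f/\tau)+\tfrac12\Phi_{K'}(\theta-2\eta^2\chi)\\
&\le\Phi_K(\theta)-\bar\mu(\hat f)/\tau+\bar\mu(\hat f^2)/\tau^2-\Delta/2 .
\end{align*}
Step 3(b) changes the noise of an affected expert by a centered Gaussian of variance at most $2(J+1)$, and lowers its score by $b$. Since $x_+\le\exp(x)$, this raises $\Phi$ by at most $|E|\exp(J+1-b)=1/M$.

At the start of the epoch, $\Phi=\log|E|$, because all experts have the same types. At its end, $\Phi\ge\mu^*(\theta)$, because $\mu^*\in K$ and $Z$ is centered. By Lemma~\ref{lem:types}, step 3 takes from any score a total of at most $\eta^2\,\tO(M/2^J)+bm(J+1)=\tO(1)$.

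Summing over the epoch and using $\tau^2\ge T$, we obtain
\[
\frac1\tau\sum_t(\bar\mu^t-\mu^*)(\hat f^t)\le\tO(1)-\frac12\sum_t\Delta_t .
\]
By \eqref{eq:est} and $\tau\ge\kappa T$, the excess is at most $\tau\big(C-\frac12\sum_t\Delta_t\big)$ for some $1\le C=\tO(1)$.

\emph{Complete epochs.} By Lemma~\ref{lem:types}, at least half of the $M$ reports have $\Lambda=\tO(M^{(v-1)/(2v)})$. The same bound holds for $1/\eta$. Lemma~\ref{lem:progress} gives
\[
\sum_t\Delta_t\ge\tilde\Omega\big(\gamma M^{(v+1)/(2v)}\big)-1 .
\]
This exceeds $6C$ when $M$ is $\gamma^{-2v/(v+1)}$ times a large enough polylogarithmic factor. Since $\gamma\ge T^{-1/2}$, this $M$ is at most $T$ for large $T$, and the theorem is trivial for bounded $T$. Lemma~\ref{lem:epochs} completes the proof.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Exact individual fairness can be learned from auditors for every online learnable class. For infinite classes it carries a polynomial price, whose exponent we have identified.

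Several limitations remain. Algorithm~\ref{alg:chain}, which attains the exponent of each particular class, is not efficient. The degree of the polynomial in Theorem~\ref{thm:partial} depends on the class. Our learners adjust their probabilities to the individuals present, so their output need not come from a policy in $\Delta\cH$. Finally, when violations outnumber regret, our lower bound uses three individuals, two of whom the benchmark classifies with certainty. It would be interesting to find the frontier of each class in this range without that assumption.

\section*{References}
{\small
A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson (2023). Online learning and solving infinite games with an ERM oracle. \emph{COLT}.

I. Attias, S. Hanneke and A. Ramaswami (2026). Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155.

K. Ball and A. Pajor (1990). The entropy of convex bodies with ``few'' extreme points. \emph{Geometry of Banach Spaces}.

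Y. Bechavod (2024). Monotone individual fairness. arXiv:2403.06812.

Y. Bechavod, C. Jung and Z. S. Wu (2020). Metric-free individual fairness in online learning. \emph{NeurIPS}.

Y. Bechavod and A. Roth (2023). Individually fair learning with one-sided feedback. \emph{ICML}.

S. Ben-David, D. P\'al and S. Shalev-Shwartz (2009). Agnostic online learning. \emph{COLT}.

S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke (2020). Chasing nested convex bodies nearly optimally. \emph{SODA}.

N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}.

C. Dwork, M. Hardt, T. Pitassi, O. Reingold and R. Zemel (2012). Fairness through awareness. \emph{ITCS}.

P. Gaillard and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. \emph{COLT}.

S. Gillen, C. Jung, M. Kearns and A. Roth (2018). Online learning with an unknown fairness metric. \emph{NeurIPS}.

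D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A}.

A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. \emph{J. Comput. System Sci.}

A. Kozachinskiy and T. Steifer (2024). Simple online learning with consistent oracle. \emph{COLT}.

A. Liu, R. Paes Leme and J. Schneider (2021). Optimal contextual pricing and extensions. \emph{SODA}.

Y. Makovoz (1996). Random approximants and neural networks. \emph{J. Approx. Theory}.

S. Neel, A. Roth and Z. S. Wu (2019). How to use heuristics for differential privacy. \emph{FOCS}.

G. Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NeurIPS}.

A. Rakhlin, K. Sridharan and A. Tewari (2015). Online learning via sequential complexities. \emph{JMLR}.

A. Sinha and R. Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}.

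A. Sinha and R. Vaze (2025). Beyond $\tO(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. arXiv:2505.06709.

V. Syrgkanis, A. Krishnamurthy and R. Schapire (2016). Efficient algorithms for adversarial contextual learning. \emph{ICML}.
}

\appendix
\section{Proofs from Section~\ref{sec:frontier}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Divide $[0,1]$ into $2^j$ closed cells of length $\beta_j$. An expert keeps a subclass $\Pi'$, initially $\Pi$. Given $x$, call a cell \emph{full} if the policies of $\Pi'$ that map $x$ into it form a nonempty class with the same $\sfat_{\beta_j/2}$ as $\Pi'$.

Two non-adjacent full cells would give a deeper shattered tree. So all full cells share a point, which the expert outputs by default. If there is no full cell, it outputs $0$.

An expert is specified by at most $\sfat_{\beta_j/2}(\Pi)$ corrections, each consisting of a position and a cell. At a correction, it outputs a point of that cell and restricts $\Pi'$ to it. To follow $\pi$, make a correction whenever $\pi(x)$ is in no full cell. Each correction keeps $\pi$ in $\Pi'$ and lowers the dimension, so the allowed number suffices.
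\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
(1) Given $x_1,\dots,x_{i-1}$, two distinct hypotheses agree on all of them. Choose $x_i$ where they differ, and name them so that $h_i^{+}(x_i)=1$ and $h_i^-(x_i)=0$. Let $\pi_\sigma=\frac1N\sum_ih_i^{\sigma_i}$. Then $\pi_\sigma(x_i)$ equals $\sigma_i/(2N)$ plus a function of $\sigma_1,\dots,\sigma_{i-1}$.

(2) Take a $\beta$-shattered tree of depth $N$. We give each path $\sigma$ a short description. Let $\varrho=\beta^{2/(v+1)}$. By the packing bound of Haussler (1995), there are $O(\varrho^{-v})$ hypotheses such that every $h\in\cH$ differs from one of them, denoted $h^\circ$, on at most $\varrho N$ positions of the path.

Draw $h_1,\dots,h_U$ independently from the mixture $\pi_\sigma$, where $U=\lceil100\varrho/\beta^2\rceil$. Put
\[
\tilde\pi=\E_{h\sim\pi_\sigma}[h^\circ]+\frac1U\sum_{a=1}^U(h_a-h_a^\circ).
\]
This is an unbiased estimate of $\pi_\sigma$. Its variances along the path sum to at most $\varrho N/U\le\beta^2N/100$. So for some draw, $|\tilde\pi-\pi_\sigma|<\beta/2$ on all but $N/25$ positions.

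The function $\tilde\pi$ combines $B=O(\beta^{-2v/(v+1)})$ hypotheses, with coefficients in $[-1,1]$. Round the coefficients to the nearest multiples of $\beta/B$. Replace each hypothesis by an expert of Lemma~\ref{lem:experts} that agrees with it on the path. Outside the exceptional positions, comparing the result with $\zeta_i$ gives $\sigma_i$.

Thus $\sigma$ can be decoded step by step from the experts, the coefficients and the exceptional set. There are at most $2^{N/4}$ exceptional sets, so
\[
2^N\le\big[(N+1)^m(2B/\beta+3)\big]^B\,2^{N/4}.
\]
This gives $N=O(B\log(2/\beta))$.

(3) Let $N=P^v$ and $S=\sqrt{2P^{v-1}\log(8N)}$. There are at most $2N$ hyperplanes. By Hoeffding's inequality, at least half of the sign vectors $\sigma$ on $\mathbb F_P^v$ satisfy $|\sum_{x\in F}\sigma_x|\le S$ for every hyperplane $F$.

Fix such a vector, and let $\bar\sigma$ be its mean. Averaging over parallel hyperplanes gives $|\bar\sigma|\le S/P^{v-1}\le\frac12$. Give $F$ the following density with respect to the uniform distribution on hyperplanes:
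\[
1+\frac1{2S}\sum_{x\in F}(\sigma_x-\bar\sigma).
\]
It is nonnegative and has mean $1$. A uniform hyperplane contains a given point with probability $1/P$. It contains any two distinct points with a common probability $\nu\le1/P^2$. The resulting mixture is therefore
\[
\pi_\sigma(x)=\frac1P+\frac{1/P-\nu}{2S}(\sigma_x-\bar\sigma),
\qquad\text{so that}\qquad
\sigma_x\Big(\pi_\sigma(x)-\frac1P\Big)\ge\frac1{8PS}=\beta .
\]
By the Sauer--Shelah lemma, these sign vectors realize every pattern on some $\lfloor N/2\rfloor$ points.

(4) A shattered set with at least two points contains neither $x_-$ nor $x_+$, and lies in one hyperplane. Any $v+1$ points of a hyperplane are affinely dependent, so one of them is accepted whenever the others are. Hence the VC dimension is at most $v$.

For online learnability, accept only the affine span of the positive examples seen so far, and accept $x_+$ once it has been labeled positive. This rule makes at most $v+1$ mistakes.
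\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We use the perturbed leader of Syrgkanis et al.\ (2016) and include its short analysis; see also Neel et al.\ (2019). Let $\lambda=\kappa/(32s)$. Let $f^t(h)=\Err^t(h)/k$, plus $\lambda\tau\,(h(x^t_l)-h(x^t_r))$ if $(l,r)$ is reported.

Let $\pi^t$ be the law of the hypothesis minimizing the earlier losses of the epoch plus $\tau\sum_{x\in Q}\xi_xh(x)$. Here the $\xi_x$ are independent standard Laplace variables. Let $z^t$ be the average prediction of $\lceil8\kappa^{-2}\log(2kT^2)\rceil$ fresh draws. With probability $1-1/T$, every coordinate in every round is within $\kappa/4$ of its mean.

Let $\omega_t=\max f^t-\min f^t$. Suppose $h$ is the minimizer at $\xi$ before round $t$. After adding $(\omega_t/\tau)(1-2h(x))$ to each $\xi_x$, it is a minimizer after round $t$, because $Q$ separates $\cH$. Ties have probability zero. So each hypothesis retains at least an $\exp(-s\omega_t/\tau)$ fraction of its probability, and $f^t(\pi^t)-f^t(\pi^{t+1})\le s\omega_t^2/\tau$.

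By the be-the-leader inequality (Kalai and Vempala, 2005), $\sum_t[f^t(\pi^{t+1})-f^t(\pi)]\le\tau\,\E\|\xi\|_1=s\tau$ for all $\pi\in\Delta\cH$. For an epoch with $V$ reports, it follows that
\[
\sum_t\big[f^t(\pi^t)-f^t(\pi)\big]\le s\tau+\frac s\tau\big(2T+8\lambda^2\tau^2V\big).
\]
If $\pi$ is fair, then by Lemma~\ref{lem:close} the penalty for each report contributes at least $\lambda\tau\kappa/2$ to the left side. Since $\tau\ge\kappa T\ge\sqrt T$, the excess is at most $\tau\big(4s-V\kappa^2/(128s)\big)$. Apply Lemma~\ref{lem:epochs} with $C=4s$ and $M=\lceil1536s^2/\kappa^2\rceil$.

For the converse, we may assume that $\kappa$ is below a small constant. The origin and the unit vectors separate $\cH_{2,v}$. Take the largest $v$ for which the scale in Lemma~\ref{lem:hull}(3) is at least $600\kappa$. Then $2^v\le T$ and $2^v=\Omega(\kappa^{-2}/\log T)$. Theorem~\ref{thm:lower}(1) gives the claim.
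\end{proof}

\end{document}
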